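# Learning Superposed Features Approximately: The Feedback Complexity of Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher can convey a $p\times p$ feature matrix of rank $r$ exactly, up to scale, with $\Theta(r^2+p)$ triplet comparisons (Kumar, 2025). That work asks what changes when Frobenius error $\varepsilon$ is allowed. We answer the question for every target, up to absolute constant factors in the number of comparisons and in $\varepsilon$. The complexity is the value of an assignment problem on the eigenvalues: small eigenvalues are merged into larger ones, using the $c$-th direction costs $c$, and eigenvalues that share a direction pay their product as error. The lower bound extends to arbitrary linear measurements tailored to the target.

It follows that the savings from low rank are fragile. A target within $O(\varepsilon^2\sqrt{r/p})$ of rank $r$ can require $\Omega(pr)$ comparisons at accuracy $\varepsilon$. For eigenvalues proportional to $j^{-\alpha}$, the complexity has order $p+(p/\varepsilon^2)^{1/\alpha}$ when $\alpha\ge1$, and $p^{3-2\alpha}/\varepsilon^2$ when $1/2<\alpha\le1$, in both cases capped at $p^2$.

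## 1 Introduction

A dictionary $D$ with $p$ atoms defines a feature matrix $\Phi^*=D^\top D$, and hence a distance between activations. Kumar (2025) studies how many comparisons of such distances a teacher must supply before every consistent positive semidefinite (PSD) matrix is a multiple of $\Phi^*$. For rank $r$, a set of $r(r+1)/2+p-r-1$ comparisons suffices. This can be far below the roughly $pr$ parameters of the target, because a single comparison certifies a null vector.

Learned feature matrices may have many small eigenvalues without having null vectors. The exact theory then demands $\Theta(p^2)$ comparisons, however small those eigenvalues are. Kumar (2025, Section 7.1) proposes studying approximation in Frobenius norm instead.

A natural guess is that one can truncate the spectrum at error $\varepsilon$ and apply the exact bound to what remains. This fails by polynomial factors. A consistent learner can gather the trace of many small eigenvalues into a few directions, and then correlate those directions with the leading features. We determine how much of this any feedback set can prevent.

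Our contributions are as follows.

**I.** We characterize the approximate feedback complexity of every PSD target in terms of its spectrum (Theorem 1).

**II.** We prove the lower bound for arbitrary linear slices of the PSD cone through the target (Theorem 2). It therefore applies to constructed, sampled and sparse activations alike.

**III.** We derive tight rates for spiked and power-law spectra. We also show that exactly low-rank targets lose their savings when the feedback must be stable (Section 5).

| Spectrum | Exact recovery (Kumar, 2025) | Error $\varepsilon$ (this work) |
|---|---|---|
| Arbitrary, of rank $r$ | $r^2+p$ | between $B(3\varepsilon)/22$ and $3B(\varepsilon/3)$ |
| $r$ unit spikes, floor of mass $0<\tau\le r\varepsilon^2/36$ | $p^2$ | $p+r^2+p\tau^2/(r\varepsilon^2)$ |
| The same, with $72r\varepsilon^2<\tau\le r$ | $p^2$ | $pr+p\tau^2/(r\varepsilon^2)$ |
| $j^{-\alpha}$, $\alpha\ge1$ | $p^2$ | $p+(p/\varepsilon^2)^{1/\alpha}$ |
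| $j^{-\alpha}$, $1/2<\alpha\le1$ | $p^2$ | $p^{3-2\alpha}/\varepsilon^2$ |

*Table 1: Orders of feedback complexity, each capped at $p^2$. The function $B$ is given in Definition 2.*

## 2 Related Work

**Learning feature matrices from comparisons.** The closest work is Kumar (2025), which brings teaching in the sense of Goldman and Kearns (1995) to feature matrices. We use its model, and its device of revealing a matrix entry through a sum of two eigenvectors. Kumar and Dasgupta (2024) obtain Frobenius approximation from $O(p^2\log(p\kappa/\varepsilon))$ adaptive triplet queries, where $\kappa$ is the condition number. Neither bound improves with spectral decay at full rank.

**Low-rank recovery and widths.** Kabanava et al. (2016) show that $O(pk)$ complex Gaussian rank-one measurements determine every PSD matrix to Frobenius error $O(k^{-1/2}\sum_{j>k}\lambda_j)$. Over the unit ball of the nuclear norm, the optimal error from $m<p^2$ measurements has order $\min\{1,\sqrt{p/m}\}$ (Carl and Defant, 1997; see Hinrichs et al., 2020). Such lower bounds choose the hard matrix after the measurements. They do not constrain a teacher, who chooses the measurements after the matrix.

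**Instance-optimal certification.** Chen et al. (2021) and O'Donnell and Wadhwa (2025) give spectrum-dependent bounds for certifying quantum states. They count copies of a state, whereas we count exact linear constraints. Our upper bound shares their use of dyadic buckets.

**Semidefinite programming.** We use the rank bound of Barvinok (1995) and Pataki (1998). The idea of counting Hessian directions at an optimum of a factorized problem comes from Burer and Monteiro (2005) and Boumal et al. (2016). Lemma 1 combines it with the standard log-determinant barrier to obtain a bound that depends on the whole spectrum. Square-root sensitivity of PSD systems is familiar from Sturm (2000). Proposition 1 quantifies the feedback needed to avoid it.

## 3 Problem Setup

Let $p\ge2$. The target $\Phi^*\succeq0$ is normalized so that $\|\Phi^*\|_F=1$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p\ge0$, with orthonormal eigenvectors $u_1,\dots,u_p$. All matrices on $\mathbb R^p$ are written in this basis. We write $\mathrm{Sym}(n)$ for the real symmetric $n\times n$ matrices and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The notation $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

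**Triplet feedback.** A comparison is a triplet $(x,y,z)$ of vectors in $\mathbb R^p$, labelled by $\operatorname{sgn}\langle A,\Phi^*\rangle\in\{-1,0,1\}$, where
$$A=(x-y)(x-y)^\top-(x-z)(x-z)^\top .$$
The version space $\mathsf{VS}(\mathcal F)$ of a feedback set $\mathcal F$ consists of the nonzero PSD matrices that give the same labels. An oblivious learner may return any of them.

**Definition 1 (Approximate feedback complexity).** Let
$$\operatorname{err}(\mathcal F)=\sup_{\Phi\in\mathsf{VS}(\mathcal F)}\ \min_{s\ge0}\|s\Phi-\Phi^*\|_F,
\qquad N(\varepsilon)=\min\{|\mathcal F|:\operatorname{err}(\mathcal F)\le\varepsilon\}.$$

The inner minimum is the sine of the angle between $\Phi$ and $\Phi^*$. Thus $\varepsilon=0$ gives exact recovery up to scale.

**Definition 2 (Merging).** A *merging* is a map $\sigma:[p]\to[K]$, for some $1\le K\le p$, with $\sigma(c)=c$ for all $c\le K$. Its *cost* and *interference* are
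$$\operatorname{cost}(\sigma)=\sum_{j=1}^p\sigma(j),\qquad
\operatorname{int}(\sigma)=\sum_{i\ne j:\ \sigma(i)=\sigma(j)}\lambda_i\lambda_j,$$
where the second sum is over ordered pairs. Define
$$B(\varepsilon)=\min\{\operatorname{cost}(\sigma):\operatorname{int}(\sigma)\le\varepsilon^2\}.$$

We call $[K]$ the *head* and the remaining indices the *tail*. The *load* on $c$ is $t_c=\sum_{j>K:\,\sigma(j)=c}\lambda_j$. Since $\lambda_j\le\lambda_{\sigma(j)}$,
$$\operatorname{int}(\sigma)=\sum_{c\le K}t_c(2\lambda_c+t_c)-\sum_{j>K}\lambda_j^2\ \ge\ \sum_{c\le K}t_c(\lambda_c+t_c).\tag{1}$$

## 4 Approximate Feature Learning with Constructive Feedback

For a target of rank $r$, the cheapest merging without interference keeps the first $r$ indices and sends the others to index 1. Hence $B(0)=r(r+1)/2+p-r$, which is one more than the count in Kumar (2025). Our main result shows that $B$ governs every accuracy.

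**Theorem 1 (General Spectra).** *For every target and every $0\le\varepsilon\le1/2$,*
$$\tfrac1{22}\,B(3\varepsilon)\ \le\ N(\varepsilon)\ \le\ 3\,B(\varepsilon/3).$$

### 4.1 Upper bound: From mergings to feedback

*Proof Outline.* Given $\sigma$, the teacher reveals the diagonal of $\Phi^*$ up to scale. It certifies that direction $j$ is orthogonal to the first $\sigma(j)-1$ directions. It also places each tail index $j$ in a group of about $\sigma(j)$ indices whose directions are certified to be mutually orthogonal. The first set of constraints limits the head–tail error, and the second limits concentration inside the tail. Together they bound the squared error by a constant times the right side of (1). Appendix A gives the full proof.

### 4.2 Lower bound: From feedback to mergings

A general feedback set need not respect the eigenbasis. The next lemma shows that arbitrary constraints prevent concentration no better than a budget allocated among individual eigenvalues. Its proof is in Appendix B.

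**Lemma 1 (Concentrating the tail).** *Let $\Lambda\in\mathrm{Sym}(n)$ be PSD with eigenvalues $\mu_1,\dots,\mu_n$. Let $L_0\subseteq\mathrm{Sym}(n)$ and $E\subseteq\mathbb R^{n\times K}$ be subspaces whose codimensions sum to at most $M$. Suppose that $L_0$ contains no nonzero PSD matrix.*

*For any $\theta_1\ge\dots\ge\theta_K\ge\theta_{K+1}=0$, there exist $V=(v_1,\dots,v_K)\in E$ and $X\in\Lambda+L_0$ with $X\succeq VV^\top$ and*
$$\sum_{c=1}^K\theta_c\|v_c\|^2\ \ge\ \min\Big\{\sum_{j=1}^n\mu_j\theta_{a_j}\ :\ a\in[K+1]^n,\ \sum_j(a_j-1)\le M\Big\}.\tag{2}$$

For example, take $\Lambda=I_n$, $E=\mathbb R^{n\times K}$ and unit weights. Then every bounded slice of the PSD cone through $I_n$, of codimension $M$, contains a matrix whose top $K$ eigenvalues sum to at least $n-M/K$.

**Theorem 2 (Arbitrary Linear Feedback).** *Let $d\ge p$. Let $L\subseteq\mathrm{Sym}(p)$ be a subspace orthogonal to $\Phi^*$, of codimension at most $d$, and put*
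$$g=\sup\{\|H\|_F:\ H\in L,\ \Phi^*+H\succeq0\}.$$
*Then some merging has cost at most $11d$ and interference at most $4g^2$.*

*Proof Outline.* We take a head of size about $\sqrt{2d}$ and solve a convex relaxation of the merging problem. The gradient at its optimum supplies the weights in Lemma 1. The lemma then gives a matrix in the slice whose squared error is at least the relaxed optimum minus $\sum_{j>K}\lambda_j^2$. The Barvinok–Pataki bound controls this last sum, and independent rounding produces the merging. Appendix C gives the full proof and deduces the lower bound of Theorem 1.

## 5 Approximate Feature Learning for Structured Spectra

All proofs for this section are in Appendix D. We first add a flat floor to a low-rank spectrum.

**Corollary 1 (Spiked Spectra).** *Let $1\le r\le p/2$, $0\le\tau\le r$ and $0<\varepsilon\le1/9$. Suppose that, before normalization, the target has $r$ eigenvalues equal to $1$ and $p-r$ equal to $\tau/(p-r)$. Then, with absolute constants,*
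$$N(\varepsilon)\asymp
\begin{cases}
\min\{p^2,\ p+r^2+p\tau^2/(r\varepsilon^2)\}&\text{if }\tau\le r\varepsilon^2/36,\\[2pt]
\min\{p^2,\ pr+p\tau^2/(r\varepsilon^2)\}&\text{if }\tau>72r\varepsilon^2.
\end{cases}$$

*Remark.* At $\tau=73r\varepsilon^2$, the target is within $73\varepsilon^2\sqrt{r/(p-r)}$ of a rank-$r$ matrix in Frobenius norm. Fix $\varepsilon$ and take $r=\lfloor\sqrt p\rfloor$. A perturbation of size $O(p^{-1/4})$ then raises the complexity from $\Theta(p)$ to $\Theta(p^{3/2})$.

At $\tau=r$, the complexity has order $\min\{p^2,\ p(\operatorname{tr}\Phi^*)^2/\varepsilon^2\}$. This is the Carl–Defant rate for the entire nuclear-norm ball of radius $\operatorname{tr}\Phi^*$. One explicit PSD matrix, known to the teacher, is as hard as that whole ball.

**Corollary 2 (Power-Law Spectra).** *Let $\lambda_j\propto j^{-\alpha}$ with $\alpha>1/2$, and let $0<\varepsilon\le1/2$. With constants depending only on $\alpha$,*
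$$N(\varepsilon)\asymp
\begin{cases}
\min\{p^2,\ p+(p/\varepsilon^2)^{1/\alpha}\}&\text{if }\alpha\ge1,\\[2pt]
\min\{p^2,\ p^{3-2\alpha}/\varepsilon^2\}&\text{if }1/2<\alpha\le1.
\end{cases}$$

*Remark.* These targets have $\varepsilon$-approximations whose rank is bounded independently of $p$. Yet for $\alpha<1$ the complexity is superlinear in $p$. For faster decay, the teacher improves on the guarantee for random measurements. At $\alpha=2$ and $\varepsilon=p^{-1/2}$, it uses $\Theta(p)$ comparisons, while the bound of Kabanava et al. (2016) gives $O(p^{4/3})$ measurements.

A tolerance in the comparisons acts like a floor in the spectrum. Call a PSD matrix $\Phi$ *$\delta$-consistent* with $\mathcal F$ if $\langle\Phi,\Phi^*\rangle=1$ and every comparison satisfies
$$|\langle A,\Phi-\Phi^*\rangle|\le\delta\,(\|x-y\|^2+\|x-z\|^2).$$

**Proposition 1 (Stable Feedback).** *Let $\Phi^*$ have rank $r<p$. If $|\mathcal F|\le r(p-r)/4$, then for every $\delta>0$ some $\delta$-consistent $\Phi$ satisfies*
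$$\|\Phi-\Phi^*\|_F\ge\sqrt{\delta\lambda_r(p-r)}.$$
*Conversely, some set of at most $p(r+1)$ comparisons forces $\|\Phi-\Phi^*\|_F=O(\delta)$, with a constant depending on $\Phi^*$.*

For $r\le p/2$, error linear in the tolerance therefore costs $\Theta(pr)$ comparisons.

## 6 Discussion

### 6.1 Limitations and Future Work

Our teacher uses eigenvectors, which may be dense in the coordinates of the dictionary. For sparse or sampled activations the lower bound remains valid, but we do not claim that it is attained. The constants in Theorem 1 are not optimized. As in Kumar (2025), the object recovered is the feature matrix rather than the dictionary itself.

### 6.2 Conclusion

The merging problem determines how far approximation can improve the exact feedback bounds. Frobenius distance to low rank does not predict the answer. The teacher must also control the trace carried by the small eigenvalues and their interaction with the large ones.

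## A Proof of Theorem 1: Upper Bound

Fix a merging $\sigma$ with head $[K]$. We construct $\mathcal F$ with
$$|\mathcal F|\le3\operatorname{cost}(\sigma),\qquad \operatorname{err}(\mathcal F)^2\le7\operatorname{int}(\sigma).$$
Applying this to a merging that attains $B(\varepsilon/3)$ proves the upper bound.

### A.1 Construction of the feedback set

For $\ell\ge0$, define level $\ell$ and its mass by
$$J_\ell=\{j>K:\ 2^\ell\le\sigma(j)<2^{\ell+1}\},\qquad m_\ell=\sum_{j\in J_\ell}\lambda_j.$$
List $J_\ell$ in increasing order. Cut the list into consecutive groups $G_{\ell,0},G_{\ell,1},\dots$ of size $2^\ell$, the last possibly smaller. Put
$$Q=\bigcup_\ell G_{\ell,0},\qquad R_\ell=J_\ell\setminus G_{\ell,0},\qquad R=\bigcup_\ell R_\ell.$$

Form a graph on $[p]$ with two types of edges:

1. all pairs $\{i,j\}$ with $i<\sigma(j)$;
2. all pairs inside $Q$, and all pairs inside each $G_{\ell,h}$ with $h\ge1$.

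There are at most $\sum_j(\sigma(j)-1)$ edges of the first type. Charge each edge of the second type to an endpoint of highest level. An index $j$ of level $\ell$ is charged at most $(1+2+\dots+2^\ell)-1\le2\sigma(j)-2$ times. So the graph has at most $3\operatorname{cost}(\sigma)-3p$ edges.

Let $w$ range over the vectors $u_j$ with $j\ge2$ and the vectors $u_i+u_j$ with $\{i,j\}$ an edge. For each $w$, the teacher gives the comparison
$$(0,\ w,\ \sqrt{c_w}\,u_1),\qquad c_w=w^\top\Phi^*w/\lambda_1,\tag{3}$$
whose label is $0$. This uses at most $3\operatorname{cost}(\sigma)$ comparisons.

### A.2 Bounding the error

Let $\Phi\in\mathsf{VS}(\mathcal F)$. Then $\Phi_{jj}=(\lambda_j/\lambda_1)\Phi_{11}$ for all $j$. Since $\Phi$ is PSD and nonzero, $\Phi_{11}>0$. Rescale so that $\Phi_{11}=\lambda_1$. Now $\Phi_{jj}=\lambda_j$ for all $j$, and $\Phi_{ij}=0$ on every edge.

Write $\Phi_{ij}=\xi_i^\top\xi_j$, and put $C_S=\sum_{j\in S}\xi_j\xi_j^\top$ for $S\subseteq[p]$. If $S$ is a nonempty clique, its vectors are orthogonal, so $\|C_S\|=\max_{j\in S}\lambda_j$. We will use the inequality $\langle C,C'\rangle\le\|C\|\operatorname{tr}C'$ for PSD matrices.

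**Head block.** The head is a clique, so this block contributes no error.

**Head–tail blocks.** For $j>K$,
$$\sum_{i\le K}\Phi_{ij}^2=\xi_j^\top C_{\{\sigma(j),\dots,K\}}\,\xi_j\le\lambda_{\sigma(j)}\lambda_j.$$
The two off-diagonal blocks therefore contribute at most $2\sum_c\lambda_ct_c$ to the squared error.

**Tail block.** Its contribution is at most $\sum_{i,j>K}\Phi_{ij}^2=\|C_Q+C_R\|_F^2$. Since $\|C_Q\|\le\lambda_K$,
$$\|C_Q+C_R\|_F^2\le2\langle C_Q,C_Q+C_R\rangle+\|C_R\|_F^2\le2\sum_c\lambda_ct_c+\|C_R\|_F^2.$$
For $h\ge1$, every $\lambda_j$ with $j\in G_{\ell,h}$ is at most the average over the preceding group, which has exactly $2^\ell$ members. Hence
$$\|C_{R_\ell}\|\le\sum_{h\ge1}\|C_{G_{\ell,h}}\|\le2^{-\ell}m_\ell.$$
Also $\operatorname{tr}C_{R_\ell}\le m_\ell$. With $s_\ell=2^{-\ell/2}m_\ell$, we get
$$\|C_R\|_F^2\le2\sum_{\ell\le\ell'}2^{-\ell'}m_\ell m_{\ell'}
=2\sum_{h\ge0}2^{-h/2}\sum_\ell s_\ell s_{\ell+h}
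\le\frac{2}{1-2^{-1/2}}\sum_\ell s_\ell^2\le7\sum_ct_c^2.$$
The last step uses Cauchy–Schwarz, since $m_\ell$ is the sum of the at most $2^\ell$ loads with $2^\ell\le c<2^{\ell+1}$.

Adding the blocks and using (1),
$$\|\Phi-\Phi^*\|_F^2\le4\sum_c\lambda_ct_c+7\sum_ct_c^2\le7\operatorname{int}(\sigma).\qquad\blacksquare$$

*Remark.* Exact ties are unnecessary when $\varepsilon>0$. Replace (3) by the strict comparisons $(c_w-\delta)\Phi_{11}<w^\top\Phi w<(c_w+\delta)\Phi_{11}$, omitting the left one if $c_w=0$. The solutions normalized by $\Phi_{11}=\lambda_1$ are bounded, and their limit points as $\delta\to0$ satisfy the ties. Since $\sqrt7/3<1$, a small $\delta$ gives error at most $\varepsilon$ with at most $6B(\varepsilon/3)$ strict comparisons.

## B Proof of Lemma 1

Let $\omega$ denote the right side of (2).

**A barrier problem.** The PSD matrices in $\bigcup_{0\le\eta\le1}(\Lambda+\eta I+L_0)$ form a bounded set. Otherwise, normalizing an unbounded sequence would give a nonzero PSD limit in $L_0$. The condition $X\succeq VV^\top$ then bounds $V$ as well.

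Fix $0<\eta\le1$. Maximize
$$f(V,X)=\sum_{c=1}^K\theta_c\|v_c\|^2+\eta\log\det(X-VV^\top)$$
over $V\in E$ and $X\in\Lambda+\eta I+L_0$ with $X\succ VV^\top$. This domain is bounded and relatively open, and it contains $(0,\Lambda+\eta I)$. Since $f\to-\infty$ at its boundary, a maximizer $(V,X)$ exists. Put
$$Y=X-VV^\top,\qquad Z=\eta Y^{-1}\succ0.$$

**First-order conditions.** Varying $X$ gives $Z\perp L_0$. Differentiating $f(sV,X)$ at $s=1$ gives $\sum_c\theta_c\|v_c\|^2=\langle Z,VV^\top\rangle$. Since $\langle Z,Y\rangle=\eta n$,
$$\sum_c\theta_c\|v_c\|^2=\langle Z,X\rangle-\eta n=\langle Z,\Lambda+\eta I\rangle-\eta n\ge\langle Z,\Lambda\rangle-\eta n.\tag{4}$$

**Second-order conditions.** The subspace
$$T=\{W\in E:\ VW^\top+WV^\top\in L_0\}$$
has codimension at most $M$ in $\mathbb R^{n\times K}$. For $W=(w_1,\dots,w_K)\in T$, consider the line
$$s\mapsto\big(V+sW,\ X+s(VW^\top+WV^\top)\big).$$
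Along it, $Y$ becomes $Y-s^2WW^\top$, so the line is feasible for small $|s|$. The coefficient of $s^2$ in $f$ must be nonpositive:
$$\sum_{c=1}^Kw_c^\top(\theta_cI-Z)w_c\le0\qquad\text{for all }W\in T.$$

Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $Z$. On $\mathbb R^{n\times K}$, this quadratic form has the $nK$ eigenvalues $\theta_c-\zeta_i$. It is nonpositive on $T$, so at most $M$ of these are positive.

Set $a_i=1+|\{c\le K:\theta_c>\zeta_i\}|$. Then $\sum_i(a_i-1)\le M$. Moreover $\zeta_i\ge\theta_{a_i}$, because $\theta$ is nonincreasing and $\theta_{K+1}=0$.

**Conclusion.** We have $\langle Z,\Lambda\rangle=\sum_{i,j}\zeta_i\mu_jP_{ij}$, where $P_{ij}$ is the squared inner product of the corresponding vectors in orthonormal eigenbases. The matrix $P$ is doubly stochastic. By Birkhoff's theorem, some permutation $\pi$ satisfies
$$\langle Z,\Lambda\rangle\ge\sum_j\mu_j\zeta_{\pi(j)}\ge\sum_j\mu_j\theta_{a_{\pi(j)}}\ge\omega.$$
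By (4), $\sum_c\theta_c\|v_c\|^2\ge\omega-\eta n$. Let $\eta\to0$ along a sequence for which $(V,X)$ converges. The limit has all the required properties. $\blacksquare$

## C Proofs of Theorem 2 and of the Lower Bound in Theorem 1

### C.1 Proof of Theorem 2

If $g=\infty$, take $\sigma\equiv1$, which has cost $p\le d$. Assume from now on that $g<\infty$. Then $L$ contains no nonzero PSD matrix.

Let $K=\lceil\sqrt{2d}\rceil$, so that $K(K-1)/2\le d+\sqrt{d/2}\le2d$. If $K\ge p$, the identity merging has no interference and costs $p+p(p-1)/2\le3d$. So assume $K<p$, and write $\Phi^*=\operatorname{diag}(\Lambda_{\rm h},\Lambda_{\rm t})$ with $\Lambda_{\rm h}$ of size $K$.

**Step 1: The Frobenius norm of the tail.** The PSD matrices in $\Phi^*+L$ form a nonempty compact convex set. Take an extreme point, and let $\rho$ be its rank.

We recall the Barvinok–Pataki argument. If $\rho(\rho+1)/2>d$, then $L$ contains a nonzero symmetric matrix supported on the range of this point. Adding and subtracting a small multiple of it contradicts extremality.

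Hence $\rho\le K$, and the Eckart–Young theorem gives
$$\sum_{j>K}\lambda_j^2\le g^2.\tag{5}$$

**Step 2: Choosing the weights.** Let $\mathcal A$ be the set of assignments $a=(a_j)_{K<j\le p}$ with $a_j\in[K+1]$ and $\sum_j(a_j-1)\le2d$. Define $t(a)\in\mathbb R^K$ and a convex function $q$ by
$$t(a)_c=\sum_{j:\,a_j=c}\lambda_j,\qquad q(t)=\sum_{c\le K}t_c(2\lambda_c+t_c).$$
Indices assigned to $K+1$ contribute no load. They will join the head in Step 4.

Let $t^*$ minimize $q$ over the convex hull of $\{t(a):a\in\mathcal A\}$. Choose a distribution $\mathcal P$ on $\mathcal A$ with $\mathbb E_{\mathcal P}\,t(a)=t^*$. Set $\theta_c=\lambda_c+t_c^*$ for $c\le K$, and $\theta_{K+1}=0$. Since $\nabla q(t^*)=2(\theta_1,\dots,\theta_K)$, optimality gives
$$\sum_{j>K}\lambda_j\theta_{a_j}=\sum_{c\le K}\theta_c\,t(a)_c\ \ge\ \sum_{c\le K}\theta_ct_c^*\qquad\text{for all }a\in\mathcal A.\tag{6}$$
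Averaging over $\mathcal P$ shows that equality holds on its support.

We claim that the weights are nonincreasing. Suppose that $\theta_c<\theta_{c'}$ for some $c<c'\le K$. Since $\lambda_c\ge\lambda_{c'}$, we have $t^*_{c'}>0$. So some $a$ in the support has $a_j=c'$ for an index with $\lambda_j>0$. Changing $a_j$ to $c$ keeps $a$ in $\mathcal A$ and strictly decreases the left side of (6), a contradiction.

**Step 3: A distant point of the slice.** Define
$$L_0=\left\{H:\begin{pmatrix}0&0\\0&H\end{pmatrix}\in L\right\},\qquad
E=\left\{V:\begin{pmatrix}0&\Lambda_{\rm h}^{1/2}V^\top\\V\Lambda_{\rm h}^{1/2}&0\end{pmatrix}\in L\right\}.\tag{7}$$
Each has codimension at most $d$, and $L_0$ contains no nonzero PSD matrix. Apply Lemma 1 with $\Lambda=\Lambda_{\rm t}$ and $M=2d$. It yields $V$ and $X$. Put $\hat t_c=\|v_c\|^2$.

By (2) and (6), $\sum_c\theta_c\hat t_c\ge\sum_c\theta_ct_c^*$. Convexity then gives $q(\hat t)\ge q(t^*)$.

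The matrix
$$\Phi=\begin{pmatrix}\Lambda_{\rm h}&\Lambda_{\rm h}^{1/2}V^\top\\V\Lambda_{\rm h}^{1/2}&X\end{pmatrix}
=\begin{pmatrix}\Lambda_{\rm h}^{1/2}\\V\end{pmatrix}\begin{pmatrix}\Lambda_{\rm h}^{1/2}\\V\end{pmatrix}^{\!\top}
+\begin{pmatrix}0&0\\0&X-VV^\top\end{pmatrix}\tag{8}$$
is PSD and lies in $\Phi^*+L$. Since $X\succeq VV^\top\succeq0$,
$$\|X\|_F^2\ge\|VV^\top\|_F^2=\|V^\top V\|_F^2\ge\sum_c\hat t_c^{\,2}.$$
Using $L\perp\Phi^*$, we obtain
$$g^2\ge\|\Phi\|_F^2-\|\Phi^*\|_F^2=2\sum_c\lambda_c\hat t_c+\|X\|_F^2-\sum_{j>K}\lambda_j^2\ge q(\hat t)-\sum_{j>K}\lambda_j^2.$$
Together with (5), this proves $q(t^*)\le2g^2$.

**Step 4: Rounding.** Draw the coordinates $a_j$ independently, each from its marginal under $\mathcal P$. Define
$$\Gamma(a)=2\sum_{c\le K}\lambda_c\,t(a)_c+\sum_{\substack{i,j>K,\ i\ne j\\ a_i=a_j\le K}}\lambda_i\lambda_j.$$
By independence, the second sum has expectation at most $\sum_c(t_c^*)^2$. Thus
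$$\mathbb E\,\Gamma(a)\le q(t^*)\le2g^2,\qquad \mathbb E\sum_j(a_j-1)\le2d.$$
A nonnegative random variable strictly exceeds twice its mean with probability less than $1/2$. So some outcome satisfies both
$$\Gamma(a)\le4g^2\qquad\text{and}\qquad\sum_j(a_j-1)\le4d.$$

Let $b$ be the number of indices assigned to $K+1$. Then $bK\le4d$, so $b^2\le8d$.

Whenever $i<j$, $a_i\le K$ and $a_j=K+1$, exchange the two values. This replaces $\lambda_i$ by $\lambda_j\le\lambda_i$ in $\Gamma$, so it does not increase $\Gamma$. It also preserves $\sum_j(a_j-1)$. After finitely many exchanges, the indices assigned to $K+1$ are exactly $K+1,\dots,K+b$.

Define $\sigma(j)=j$ for $j\le K+b$, and $\sigma(j)=a_j$ otherwise. This is a merging with $\operatorname{int}(\sigma)=\Gamma(a)\le4g^2$, and
$$\operatorname{cost}(\sigma)=p+\binom K2+\sum_{j>K}(a_j-1)+\binom b2\le d+2d+4d+4d=11d.\qquad\blacksquare$$

### C.2 Proof of the lower bound in Theorem 1

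Let $\mathcal F$ consist of $m$ comparisons $(x_i,y_i,z_i)$ with matrices $A_i$, and suppose that $\operatorname{err}(\mathcal F)\le\varepsilon\le1/2$.

We first show that $m\ge p-1$. Otherwise, there are two orthonormal vectors orthogonal to every $y_i-z_i$. Their outer products are orthonormal, so one of the two vectors, say $v$, has $\langle vv^\top,\Phi^*\rangle^2\le1/2$. Since $v^\top A_iv=0$ for all $i$, the matrix $\Phi^*+svv^\top$ lies in $\mathsf{VS}(\mathcal F)$ for every $s\ge0$. Letting $s\to\infty$ gives $\operatorname{err}(\mathcal F)\ge1/\sqrt2$, a contradiction.

Now put $d=m+1\ge p$ and $L=\{\Phi^*,A_1,\dots,A_m\}^\perp$. If $H\in L$ and $\Phi^*+H\succeq0$, then $\Phi^*+H\in\mathsf{VS}(\mathcal F)$. The squared sine of its angle to $\Phi^*$ is $\|H\|_F^2/(1+\|H\|_F^2)$. Therefore
$$g^2\le\frac{\varepsilon^2}{1-\varepsilon^2}\le\frac43\varepsilon^2.$$
Theorem 2 gives a merging with interference at most $16\varepsilon^2/3\le9\varepsilon^2$. Its cost is at most $11(m+1)\le22m$, since $m\ge1$. Hence $B(3\varepsilon)\le22m$. $\blacksquare$

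## D Proofs for Section 5

### D.1 Two estimates for mergings

**Lemma 2.**

*(a) If $\sigma$ has cost $M\le p^2/8$ and $k=\lfloor4M/p\rfloor$, then*
$$\operatorname{int}(\sigma)\ge\frac{p\lambda_p}{4}\Big(\lambda_k+\frac{p\lambda_p}{4k}\Big).$$

*(b) Let $K\ge2$ be an integer, and let $k_j\le K/2$ be positive integers for $K<j\le p$. Then some merging has cost at most $K^2+2\sum_{j>K}k_j$ and interference at most*
$$2\sum_{j>K}\lambda_j\Big(\lambda_{k_j+1}+\frac1{k_j}\sum_{i>j}\lambda_i\Big).$$

*Proof.* (a) Since $M\ge p$, we have $4\le k\le p/2$. The head has size at most $\sqrt{2M}\le p/2$, and at most $p/4$ indices have $\sigma(j)>k$. So at least $p/4$ tail indices map into $[k]$, which gives $\sum_{c\le k}t_c\ge p\lambda_p/4$. Apply (1) and Cauchy–Schwarz.

(b) If $K\ge p$, use the identity. Otherwise, for each $j>K$, choose $\sigma(j)$ independently and uniformly from $\{k_j+1,\dots,2k_j\}$. The cost bound always holds. We have $\lambda_{\sigma(j)}\le\lambda_{k_j+1}$, and $\Pr[\sigma(i)=\sigma(j)]\le1/k_j$ for $i>j$. So the expected interference obeys the stated bound. $\blacksquare$

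### D.2 Proof of Corollary 1

Put $\gamma=\tau/(p-r)\le1$. Before normalization, the squared Frobenius norm is $r+\tau\gamma\in[r,2r]$.

**Lower bound.** Consider a merging with head $[K]$, cost $M$ and interference at most $9\varepsilon^2\le1/9$. Always $M\ge p$. If $K<r/2$, then more than $r/2$ spikes lie in the tail, and (1) gives interference at least $1/4$. So $K\ge r/2$, and $M\ge r^2/8$.

If $M>p^2/8$, nothing more is needed. Otherwise, Lemma 2(a) and $p\gamma\ge\tau$ give
$$9\varepsilon^2\ge\frac{\tau}{8r}\Big(\mathbf 1[k\le r]+\frac{\tau}{4k}\Big),\qquad k=\lfloor4M/p\rfloor.$$
Thus $k\ge\tau^2/(288r\varepsilon^2)$, and $k>r$ whenever $\tau>72r\varepsilon^2$. Since $M\ge pk/4$, Theorem 1 yields both lower bounds.

**Upper bound.** Let $k$ be the least positive integer that is at least $36\tau^2/(r\varepsilon^2)$ and, in the second regime, also at least $r$. If $k>p/2$, use the identity merging. Otherwise, apply Lemma 2(b) with $k_j=k$ and $K=\max\{r,2k\}$. The cost is $O(r^2+pk)$.

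In the first regime, the interference is at most $(2\tau/r)(1+\tau/k)\le\varepsilon^2/9$. In the second, $\gamma\le2\tau/p\le\tau/k$, so the interference is at most
$$\frac{2\tau}{r}\Big(\gamma+\frac\tau k\Big)\le\frac{4\tau^2}{rk}\le\frac{\varepsilon^2}9.$$
Theorem 1 completes the proof. $\blacksquare$

### D.3 Proof of Corollary 2

Constants here depend only on $\alpha$. Since $\alpha>1/2$, we have $\lambda_j\asymp j^{-\alpha}$. Put
$$\psi(k)=p^{1-\alpha}k^{-\alpha}+p^{2-2\alpha}/k.$$
By Lemma 2(a), every merging of cost $M\le p^2/8$ has interference $\Omega(\psi(\lfloor4M/p\rfloor))$.

Conversely, fix an integer $1\le k\le p$. Apply Lemma 2(b) with
$$\beta=\frac\alpha{\alpha+1},\qquad k_j=\lceil k(p/j)^\beta\rceil,\qquad K=2\lceil\sqrt{kp}\rceil.$$
For $K<j\le p$, we have $k(p/j)^\beta\le kp/j\le K/2$, so $k_j\le K/2$. The cost is $O(kp)$ because $\beta<1$.

The first part of the interference is at most a constant times
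$$\sum_{j>K}j^{-\alpha}k_j^{-\alpha}\le k^{-\alpha}p^{-\alpha\beta}\sum_{j\le p}j^{-\beta}\lesssim p^{1-\alpha}k^{-\alpha}.$$
For the second part there are two cases.

- If $\alpha>1$, then $\sum_{i>j}\lambda_i\lesssim j^{1-\alpha}\le k_j^{1-\alpha}$. So the same bound applies.
- If $\alpha\le1$, then $\sum_{i>j}\lambda_i\lesssim p^{1-\alpha}\ln(p/j)\lesssim p^{1-\alpha}(p/j)^{\beta/2}$. So this part is at most a constant times
$$\frac{p^{1-\alpha}}k\sum_{j\le p}j^{-\alpha}(j/p)^{\beta/2}\lesssim\frac{p^{2-2\alpha}}k.$$

Hence cost $O(kp)$ achieves interference $O(\psi(k))$.

The ratio of the first term of $\psi(k)$ to the second is $(p/k)^{\alpha-1}$. So the first term dominates for $\alpha\ge1$, and the second for $\alpha\le1$. Solving $\psi(k)\asymp\varepsilon^2$ gives $pk\asymp(p/\varepsilon^2)^{1/\alpha}$ and $pk\asymp p^{3-2\alpha}/\varepsilon^2$, respectively. Every merging costs at least $p$, and the identity merging costs at most $p^2$. Theorem 1 now gives the claim. $\blacksquare$

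### D.4 Proof of Proposition 1

Let $m=|\mathcal F|$ and $L=\{A_1,\dots,A_m\}^\perp$. Define $L_0$ and $E$ by (7), with $K=r$. If $L_0$ contains a nonzero PSD matrix $H$, then $\Phi^*+s\operatorname{diag}(0,H)$ is $\delta$-consistent for all $s\ge0$, and the error is unbounded.

Otherwise, apply Lemma 1 with $\Lambda=\delta I_{p-r}$, $M=2m$ and $\theta_c=\lambda_c$ for $c\le r$. An assignment in (2) has at most $2m/r\le(p-r)/2$ entries equal to $r+1$. Hence
$$\sum_c\lambda_c\|v_c\|^2\ge\delta\lambda_r(p-r)/2.$$
The matrix $\Phi$ in (8) satisfies $\langle\Phi,\Phi^*\rangle=1$ and lies in $\Phi^*+\operatorname{diag}(0,\delta I)+L$. It is therefore $\delta$-consistent. Its two off-diagonal blocks give $\|\Phi-\Phi^*\|_F^2\ge\delta\lambda_r(p-r)$.

For the converse, use the comparisons (3) for the graph of all pairs with an endpoint in $[r]$. There are at most $p(r+1)$ of them. A $\delta$-consistent $\Phi$ satisfies $\Phi_{jj}=(\lambda_j/\lambda_1)\Phi_{11}+O(\delta)$ for all $j$. The normalization $\sum_j\lambda_j\Phi_{jj}=1$ then gives $\Phi_{jj}=\lambda_j+O(\delta)$. The remaining comparisons give $\Phi_{ij}=O(\delta)$ on edges. Finally, for $i,j>r$, positive semidefiniteness gives $|\Phi_{ij}|\le\sqrt{\Phi_{ii}\Phi_{jj}}=O(\delta)$. $\blacksquare$
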